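# Ansatz-free Hamiltonian learning at a finite control rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heisenberg-limited Hamiltonian learning interrupts the unknown evolution with control operations, and any apparatus needs a minimum time $\tau$ between them. For local or sparse Hamiltonians, a fixed $\tau$ is known to be compatible with the Heisenberg limit. We determine what happens when nothing is assumed beyond a norm bound $\Lambda$. For every $\tau$, we find the optimal error in an interaction strength, up to logarithmic factors, over all adaptive and ancilla-assisted protocols that use forward evolution. The precision exponent moves from the Heisenberg limit to the standard quantum limit along an arc of a cycloid. At any fixed $\tau>0$ the Heisenberg limit is unattainable: error $\epsilon$ costs evolution time $\epsilon^{-1}\exp\big(2\sqrt{(\Lambda\tau/\pi)\ln(\Lambda/\epsilon)}\big)$, up to logarithmic factors. Coherent control loses its polynomial advantage exactly at $\Lambda\tau=(2/\pi)\ln(\Lambda/\epsilon)$. The optimal protocol is computationally efficient, and its evolution time does not depend on the number of qubits or interaction terms.

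## I. Introduction

A quantum device can be trusted only as far as its Hamiltonian is known. Calibrating a processor, validating an analog simulator and sensing a field all come down to estimating interaction strengths from the dynamics $e^{-iHt}$. Repeating a short experiment gives error $\epsilon$ after a total evolution time of order $1/\epsilon^2$, the standard quantum limit. Coherent protocols can reduce this to $1/\epsilon$, the Heisenberg limit.

For many-body systems, the Heisenberg limit was first reached for known local interactions [1,2] and then for unknown ones [3]. Zhao [4], using time reversal, and Hu et al. [5], without it, replaced locality by the assumption that $H$ has few Pauli terms. The dependence on the number of terms was later improved [6]. All these protocols control the system during its evolution, and they must: with $\mathcal L$ discrete controls per experiment, the total time is $\Omega(1/(\mathcal L\epsilon^2))$ [2,5]. At the Heisenberg limit this bound asks only for a constant number of controls per unit time. The protocol of Ref. [5], however, uses a rate that diverges as $\epsilon\to0$. The difference matters because hardware imposes a minimum interval $\tau$ between controls.

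Given an ansatz, a fixed $\tau$ suffices. This is known for local Hamiltonians at a small constant $\tau$ [3], and for sparse Hamiltonians at any $\tau$, at a cost that grows with the number of terms [7].

Less is known without an ansatz. One coefficient of an arbitrary $H$ with $\|H\|\le\Lambda$ can be learned at the Heisenberg limit with fast control [8]. Shin and Tong [9] achieved time $\widetilde O(1/\epsilon)$ with $\tau$ smaller than $1/\Lambda$ by a polylogarithmic factor. If all durations are multiples of $\tau$, aliasing prevents learning once $\tau\ge\pi/\Lambda$ [10], but this obstruction disappears when durations may vary above $\tau$. Recent lower bounds for forward evolution [11–13] concern other tasks, which are already hard at $\tau=0$. It has remained open what precision is possible at a given control rate when nothing is known about the interactions.

We answer this question for every control rate. Let
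$$H=\sum_{P\ne I}\mu_PP,\qquad \|H\|\le\Lambda,\tag{1}$$
where the sum runs over all $n$-qubit Pauli strings. A total evolution time $T$ corresponds to $N=T/\max\{\tau,1/\Lambda\}$ effective queries. For large $n$, the smallest achievable error in a coefficient $\mu_P$ is
$$\epsilon^*=\widetilde\Theta\Big(\Lambda\,N^{-1+\frac{\theta+\sin\theta}{2\pi}}\Big),\qquad \frac{1-\cos\theta}{2\pi}=\min\Big\{\frac{\Lambda\tau}{\ln N},\frac1\pi\Big\}.\tag{2}$$
Here $\theta\in[0,\pi]$, and the tilde hides powers of $\ln N$. The value $\theta=0$ gives the Heisenberg limit and $\theta=\pi$ gives the standard quantum limit. Between them the exponent traces a cycloid.

To our knowledge, this is the first proof that a finite control rate by itself rules out Heisenberg scaling. The same formula shows that time $\epsilon^{-1-o(1)}$ remains achievable at any fixed rate, even far below the aliasing threshold.

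## II. The learning protocol

A *$\tau$-protocol* alternates arbitrary known operations on the system and ancillas with queries $e^{-iHt_k}$, each with $t_k\ge\tau$. Its cost is $T=\sum_kt_k$. Neither backward nor controlled evolution is provided.

**Result 1** (Informal version of Theorem 1). *For every Hamiltonian of the form (1) and every $P$, a $\tau$-protocol with $\mathrm{poly}(n,N)$ gates estimates $\mu_P$ to the error in Eq. (2).*

**Result 2** (Informal version of Theorem 2). *At any $\tau$, all terms with $|\mu_P|\ge\mu_m$ can be found with $\mathrm{poly}(n,\Lambda/\mu_m)$ queries and gates.*

The cost in Result 2 does not depend on $\epsilon$. The dominant interactions of an arbitrary Hamiltonian can therefore be found and then measured with the optimal dependence on precision. We set $\Lambda=1$ in the rest of this section.

### A. Structure-learning algorithm

Interfering evolutions of durations $\tau$ and $\tau+s$ measures $\sin(sH)$, since the common factor $e^{-iH\tau}$ cancels. This gives an energy measurement at any $\tau$. Measuring the energy on both halves of a Bell state yields a signed sum of the $\mu_P^2$. A Kushilevitz–Mansour search [14] then locates the large terms (Appendix C).

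### B. Coefficient-learning algorithm

Repeating the energy measurement gives only the standard quantum limit. To do better, we accumulate the energy as a phase on a single *signal qubit*.

#### 1. Delayed filters

A superposition of query durations produces an amplitude
$$a(E)=\sum_jg_je^{i\gamma_j}e^{-iEt_j},\qquad t_j\ge\tau,\quad g_j\ge0,\quad\sum_jg_j=1,\tag{3}$$
on an eigenstate of energy $E$. We design it so that $a(E)=i\tan(sE)+O(N^{-1/2})$ across the spectrum, with $s$ as large as possible. The effective time $s$ sets the signal per query. Carleman's method of analytic continuation [15] gives $s\approx N^{-(\theta+\sin\theta)/2\pi}$.

#### 2. Weak probes and erasure

We couple the signal qubit, whose basis states are labelled $\pm$, to many probes. Each probe is a copy of a state $\varrho$ together with a flag. The flag has an idle state $|0\rangle$ and *active* states $|j\rangle$, one for each term of Eq. (3). Put $|g\rangle=\sum_j\sqrt{g_j}|j\rangle$ and $\eta=1/N$. Let $Y$ be the rotation
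$$Y|0\rangle=\sqrt{1-\eta}\,|0\rangle+\sqrt\eta\,|g\rangle,\qquad Y|g\rangle=-\sqrt\eta\,|0\rangle+\sqrt{1-\eta}\,|g\rangle,$$
acting as the identity on the orthogonal complement.

> **Algorithm 1: Coupling one probe to the signal qubit**
>
> **Input:** the signal qubit, a copy of $\varrho$, and a flag in $|0\rangle$.
>
> 1. Apply $Y$.
> 2. If the flag is $|j\rangle$, evolve the probe for time $t_j$ and apply the phase $\pm e^{i\gamma_j}$, with the sign given by the signal qubit.
> 3. Apply $Y$ again.
> 4. If the flag is active, evolve the probe for time $\tau$. In branch $+$, lengthen this to $\tau+2s$ on the flag state $|g\rangle$. In branch $-$, change the sign of the active flag states orthogonal to $|g\rangle$.

An active probe has gone through a long evolution and would normally reveal the branch of the signal qubit. Step 4 erases this record, so that the probe is left in almost the same state in both branches. This resembles error-corrected metrology [16], with the unknown part of $H$ in the role of the noise. The error of the filter enters only at second order, and each probe multiplies the coherence of the signal qubit by
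$$1-\frac{2i}{N}\operatorname{tr}[\varrho\tan(sH)]+O(N^{-2}).\tag{4}$$

### C. Total time complexity analysis

By Eq. (4), the signal qubit stays coherent for order $N^2$ probes. Only $O(N)$ of them are active, and only these need to enter the device, as in the compression of fractional queries [17]. Robust phase estimation [18] therefore gives $\operatorname{tr}[\varrho\tan(sH)]$ to error $O(1/N)$ with $\widetilde O(N)$ queries. Extrapolating in $s$, a step also used in Ref. [9], gives $\operatorname{tr}[\varrho H]$ to error $\widetilde O(1/(sN))$. Taking $\varrho=(I\pm P)/2^n$ yields Result 1.

## III. Applications

**Choosing the control rate.** Write $L=\ln(\Lambda/\epsilon)$. Inverting Eq. (2) gives the least time $T^*$ that suffices for all system sizes.

| Control interval | Optimal evolution time $T^*$ |
|---|---|
| $\Lambda\tau=O((\ln L)^2/L)$ | $\widetilde\Theta(1/\epsilon)$, and only in this regime |
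| $\Lambda\tau>0$ fixed | $\widetilde\Theta\big(\epsilon^{-1}e^{2\sqrt{\Lambda\tau L/\pi}}\big)$ |
| $\Lambda\tau=\dfrac{1-\cos\theta}{2\pi-\theta-\sin\theta}\,L$, with $0<\theta<\pi$ fixed | $\widetilde\Theta\big(\Lambda^{-1}(\Lambda/\epsilon)^{2\pi/(2\pi-\theta-\sin\theta)}\big)$ |
| $\Lambda\tau\ge2L/\pi$ | $\widetilde\Theta(\tau\Lambda^2/\epsilon^2)$ |

The first row shows that the step size in Ref. [9] has to shrink with the precision. In the last row, repeating the energy measurement is already optimal.

**The value of an ansatz.** For local Hamiltonians of bounded degree, a small constant $\tau$ allows Heisenberg scaling at every system size [3]. Suppose instead that one knows only the extensive norm bound $\Lambda=\Theta(n)$. At the same $\tau$, the last row then applies for every $\epsilon=1/\mathrm{poly}(n)$.

**The value of time reversal.** Backward queries give short steps through $e^{iH\tau}e^{-iH(\tau+s)}=e^{-iHs}$. Our fast-control protocol makes $\widetilde O(\Lambda/\epsilon)$ queries, so time $\widetilde O((1+\Lambda\tau)/\epsilon)$ would then suffice at every $\tau$. The loss in Eq. (2) arises only when control is slow and evolution is forward.

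## IV. Trade-off between total evolution time and control rate

**Result 3** (Informal version of Theorem 3). *No $\tau$-protocol beats Eq. (2). This holds for adaptive and biased protocols with unlimited quantum memory and any number of controls per experiment.*

The hard Hamiltonians are diagonal, and $O(\log N)$ qubits suffice. They consist of one term $\mu Z_1$ and a background whose coefficients are all far below $\epsilon$. Random diagonal instances also underlie the bounds of Refs. [11,12]. Here the instance must be hard at one control rate although it is easy at a faster one.

We draw the eigenvalues independently and perturb their density. The final state depends on an eigenvalue $E$ only through functions $e^{-iEt}$ with $t=0$ or $t\ge\tau$. Suppose the perturbation is the real part of a complex function that integrates to zero against all of these. We show that the contributions of different eigenvalues to the signal are then orthogonal. They add in quadrature, so perturbations of size $N^{-1/2}$ stay hidden.

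No nonzero function of this kind has bounded support. We therefore also show that a Cauchy tail of weight about $1/N$ can be added to the spectrum without being noticed. It remains to maximize the shift in mean energy over functions of size $N^{-1/2}$ inside the spectrum and $N^{-1}$ outside it. A near-optimal choice has a Coulomb wave function [19] as its Fourier transform. The excess over the Heisenberg limit is the Gamow factor of that wave function,
$$N^{\frac{\theta+\sin\theta}{2\pi}}=\exp\int_0^{\Lambda\tau}\sqrt{\frac{\ln N}{\pi s}-1}\;ds\qquad(\Lambda\tau\le\pi^{-1}\ln N).$$

## V. Outlook

We have determined, up to logarithmic factors, how the control rate limits the precision of an interaction strength in a Hamiltonian with no known structure. Three questions remain.

First, our protocol holds $O(N^2)$ probes in an ideal memory, and it would be useful to reduce this. Second, we have not optimized the cost of learning many coefficients at once. Third, our lower bound uses polynomially many terms in $1/\epsilon$ and places no limit on the controls per experiment. The joint dependence on $\tau$, the sparsity and $\mathcal L$ is open.

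## Appendix A: Notations

We set $\Lambda=1$ by rescaling time. We assume that $N$ exceeds a sufficiently large absolute constant, and put
$$\ell=\frac{\ln N}{\pi},\qquad G=G(\tau)=\int_0^{\min\{\tau,\ell\}}\sqrt{\ell/s-1}\;ds.$$
The quantity $G$ is nondecreasing in $\tau$ and in $\ell$. For $\tau=\ell\sin^2(\theta/2)\le\ell$,
$$G=\ell\arcsin\sqrt{\tau/\ell}+\sqrt{\tau(\ell-\tau)}=\tfrac\ell2(\theta+\sin\theta).\tag{A1}$$
In this range $\sqrt{\tau\ell}\le G\le2\sqrt{\tau\ell}$ and $G=2\sqrt{\tau\ell}\,(1-O(\tau/\ell))$. For $\tau\ge\ell$ we have $e^G=\sqrt N$.

We write $\mathrm{poly}(\ell)$ for $\ell^C$, where $C$ is an absolute constant that may change from line to line. Inner products are linear in the second argument.

A *filter* is a finite sum $F(E)=\sum_jF_je^{-iEt_j}$ with *delays* $t_j\ge0$. Its norm $\|F\|_1=\sum_j|F_j|$ is submultiplicative.

**Definition 1.** A $\tau$-protocol with total time $T$ is a finite sequence of $H$-independent instruments on the system and a finite ancilla, interleaved with evolutions $e^{-iHt_k}$ of the system. The instruments have finitely many outcomes. They and the durations may depend on earlier outcomes. On every branch, $t_k\ge\tau$ and $\sum_kt_k\le T$. The protocol *has error $\epsilon$* for $P\neq I$ if, for every traceless $H$ with $\|H\|\le1$, its output is within $\epsilon$ of $\mu_P$ with probability at least $2/3$.

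## Appendix B: Main results and proof ideas

**Theorem 1** (Coefficient learning). *For all $n$, $\tau\ge0$ and $P\ne I$, there is a $\tau$-protocol with total time $N\max\{\tau,1\}$ and $\mathrm{poly}(n,N)$ gates that has error $\mathrm{poly}(\ell)\,e^G/N$.*

**Theorem 2** (Structure learning). *For all $\tau\ge0$ and $0<\mu_m<1$, there is a $\tau$-protocol that, with probability at least $0.9$, lists $O(\mu_m^{-4})$ Pauli strings including every $P$ with $|\mu_P|\ge\mu_m$. It uses $\mathrm{poly}(n,1/\mu_m)$ gates and queries, each query of duration at most $\tau+1$.*

**Theorem 3** (Trade-off). *Let $\tau\ge0$, $P\ne I$ and $2^n\ge N^3$. If a $\tau$-protocol with total time $N\max\{\tau,1\}$ has error $\epsilon$, then $\epsilon\ge e^G/(N\,\mathrm{poly}(\ell))$.*

Theorems 1 and 3, together with Eq. (A1), give Eq. (2). Both proofs use an analytic function whose modulus is $\sqrt N$ times larger on the spectral interval than off it. Dividing by such a function gives the filter of Lemma 2. Using it as a perturbation of the spectral density gives the hard instance of Lemma 7.

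## Appendix C: Hamiltonian structure learning

### 1. Controlled evolution and energy measurements

We use the standard reference-eigenstate construction [21]. Keep one maximally mixed $n$-qubit register throughout the protocol. It is a mixture of eigenstates of $H$, so we may condition on its being an eigenstate with energy $c\in[-1,1]$.

In a query of duration $t$, a control qubit decides whether a data register or the reference is swapped into the device. The swap is undone afterwards. The reference acquires only a phase. Up to a global phase, this implements controlled-$e^{-i(H-c)t}$. With a phase gate on the control we obtain controlled evolution under
$$\tilde H=H-c+\hat c$$
for any known number $\hat c$.

Prepare the control in an equal superposition, evolve its two branches for times $\tau$ and $\tau+s$, and measure it in the Pauli-$Y$ basis. This uses two queries. With a suitable sign convention, it is a $\pm1$-valued measurement whose expectation is that of the operator $\sin(s\tilde H)$.

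With $\hat c=0$ and a maximally mixed input, the mean is $-sc+O(s^3)$, because $H$ is traceless. Taking $s=1/\ell$ and $\mathrm{poly}(\ell)$ shots gives, with probability at least $0.9$, a number $\hat c$ with $|\hat c-c|\le1/\ell$. Then
$$\|\tilde H\|\le1+1/\ell.\tag{C1}$$

### 2. Proof of Theorem 2

Take $\hat c=0$ and set $\mu_I=-c$, so that $\sum_P\mu_P^2\le4$. Dividing the measurement outcome by $s$ gives an energy measurement with expectation operator $\tilde H+O(s^2)$.

Fix a Pauli string $A$ on the first $k$ qubits, and take two registers. Prepare the first $k$ qubits of each in an independent, uniformly random vector of a product eigenbasis of $A$. Prepare their remaining qubits in $(Q\otimes I)|\Phi^+\rangle^{\otimes(n-k)}$, where $Q$ is a Pauli string. Measure both energies, and multiply the two results by the two eigenvalues of $A$. The mean of this product is
$$\sum_B\pm\chi_B(Q)\,\mu_{A\otimes B}^2+O(s^2).$$
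Here $\chi_B(Q)=\pm1$ records whether $B$ and $Q$ commute, and the other sign depends only on $B$.

Now multiply the results of two runs that share a uniformly random $Q$. The characters $\chi_B$ are orthogonal, so the mean is $m_4(A)+O(s^2)$, where $m_4(A)=\sum_B\mu_{A\otimes B}^4$. With $s$ a small multiple of $\mu_m^2$, we can estimate $m_4(A)$ within $\mu_m^4/4$ at polynomial cost.

Extend prefixes one qubit at a time, keeping those whose estimate is at least $\mu_m^4/2$. Every prefix of a term with $|\mu_P|\ge\mu_m$ survives. At each length $\sum_Am_4(A)\le16$, so at most $64\mu_m^{-4}$ prefixes survive. Hoeffding's inequality and a union bound over the $O(n\mu_m^{-4})$ estimates finish the proof. ∎

## Appendix D: Hamiltonian coefficient learning

Put $K=\lceil\ln N\rceil$ and $\Delta=1/(2K^2)$. Lemma 1 does not involve $\tau$. In Lemmas 2–4 we assume $0<\tau<\ell$ and Eq. (C1).

### 1. A differentiation formula

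**Lemma 1.** *There are real numbers $d_0,\dots,d_{1/\Delta}$ with $\sum_j|d_j|\le4K^2$ such that $p'(0)=\sum_jd_j\,p(j\Delta)$ for every polynomial $p$ of degree at most $K$.*

*Proof.* It suffices to treat real $p$. Markov's inequality on $[0,1]$ gives $\|p'\|_\infty\le2K^2\|p\|_\infty$. Every point of $[0,1]$ is within $\Delta/2$ of the grid, so $\|p\|_\infty\le\max_j|p(j\Delta)|+\frac12\|p\|_\infty$. Hence $|p'(0)|\le4K^2\max_j|p(j\Delta)|$, and linear programming duality gives the $d_j$. ∎

Let $D(E)=-\sum_jd_je^{-iEj\Delta}$. Applying Lemma 1 to the Taylor polynomial of $t\mapsto e^{-iEt}$ gives
$$|D(E)-iE|\le4K^2\,\frac{2^{K+1}}{(K+1)!}\le N^{-3}\qquad(|E|\le2).\tag{D1}$$

### 2. Delayed filters

**Lemma 2.** *There are a number $W=\mathrm{poly}(\ell)e^G$ and a filter $F$, with delays in $\Delta\mathbb Z\cap[\tau,\mathrm{poly}(\ell)]$, such that*
$$\|F\|_1\le W,\qquad|F(E)-1|\le WN^{-1/2}\quad\text{for }|E|\le1+1/\ell.$$

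*Proof.* Let $\alpha=(1+2/\ell)\Delta$. Let $\omega(z)$ be the harmonic measure in the unit disc of the arc $\{e^{i\phi}:|\phi|<\alpha\}$. There is a zero-free analytic function $\varphi(z)=\sum_j\varphi_jz^j$ with $|\varphi|=N^{\omega/2}$. Thus $|\varphi|\ge1$ in the disc and $|\varphi|=\sqrt N$ on the arc.

On the circle $|z|=r$, the function $\omega$ is largest at $z=r$. There the Poisson integral gives
$$\omega(r)=\frac2\pi\arctan\Big(\frac{1+r}{1-r}\tan\frac\alpha2\Big).$$
Take $r=e^{-\alpha y}$ with $y=\sqrt{\ell/\tau-1}$. Since $\coth x\le1+1/x$, the argument of the arctangent is at most $\alpha+(1+\alpha)/y$. Therefore
$$\max_{|z|=r}|\varphi|\le\exp\big(\ell\arctan(1/y)+2\alpha\ell\big).$$
For $j\Delta<\tau$ we have $r^{-j}\le e^{\tau y+1}$, because $\tau y\le\ell/2$. By Eq. (A1), $\ell\arctan(1/y)+\tau y=G$. Cauchy's estimate now gives $|\varphi_j|=O(e^G)$ for these $j$.

The polynomial $\varphi_<(z)=\sum_{j\Delta<\tau}\varphi_jz^j$ is thus bounded on the disc by some $W_0=\mathrm{poly}(\ell)e^G$. Set
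$$F_0=1-\varphi_</\varphi=(\varphi-\varphi_<)/\varphi.$$
The Taylor coefficients of $F_0$ vanish for $j\Delta<\tau$. Moreover $|F_0-1|\le W_0$ everywhere, and $|F_0-1|\le W_0N^{-1/2}$ on the arc.

Convolve the boundary values of $F_0$ with the probability density proportional to $\cos^{2R}(\phi/2)$. For some integer $R\le\mathrm{poly}(\ell)$, this density has mass at most $1/N$ outside $|\phi|<\Delta/\ell$. The convolution is a polynomial containing only powers $z^j$ with $\tau/\Delta\le j\le R$. Its coefficients have modulus at most $1+W_0$. It is within $2W_0N^{-1/2}$ of $1$ for $|\phi|\le(1+1/\ell)\Delta$. Substituting $z=e^{-iE\Delta}$ gives $F$. ∎

Put $s_0=1/(8K^2W)$. For $0\le s\le s_0$, define
$$a(E)=F(E)\,\mathrm{th}\big(sD(E)\big),$$
where $\mathrm{th}$ is the degree-$K$ Taylor polynomial of $\tanh$.

The Taylor coefficients of $\tanh$ and $\tan$ have equal moduli, and $\|sD\|_1\le1/(2W)$. Hence $\|\mathrm{th}(sD)\|_1\le\tan(1/(2W))\le1/W$, and $\|a\|_1\le1$. The delays of $a$ lie in $\Delta\mathbb Z\cap[\tau,\mathrm{poly}(\ell)]$. After adding two cancelling terms if necessary, $a$ has the form (3) with $\mathrm{poly}(\ell)$ terms.

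For $|E|\le2$ we have $|sD(E)|\le K^{-2}$. Together with Eq. (D1), this gives $|\mathrm{th}(sD(E))-i\tan(sE)|\le1/N$. By Lemma 2,
$$|a(E)-i\tan(sE)|\le2N^{-1/2}\qquad(|E|\le1+1/\ell).\tag{D2}$$

### 3. Weak probes and erasure

**Lemma 3.** *Algorithm 1, run with $\tilde H$ and the filter $a$, multiplies the $|+\rangle\langle-|$ entry of the state of the signal qubit by*
$$1-\frac{2i}N\operatorname{tr}[\varrho\tan(s\tilde H)]+O(N^{-2}).$$

*Proof.* Every operation on the data register is a function of $\tilde H$. It therefore suffices to treat an eigenvalue $E$ and then average over the energy distribution of $\varrho$. Put
$$a=a(E),\qquad\xi=\tan(sE),\qquad u=e^{-2isE}=\frac{1-i\xi}{1+i\xi}.$$
Step 2 maps $|g\rangle$ to $\pm(a|g\rangle+|g^\perp\rangle)$. The vector $|g^\perp\rangle$ is active, orthogonal to $|g\rangle$, and of squared norm $1-|a|^2$. With $u_+=u$ and $u_-=1$, the final flag states in the two branches are
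$$|\phi_\pm\rangle=\big[1-\eta(1\pm a)\big]|0\rangle+\sqrt\eta\,e^{-iE\tau}\Big[\sqrt{1-\eta}\;u_\pm(1\pm a)|g\rangle+|g^\perp\rangle\Big].$$
Writing $Z=(1-\bar a)(1+a)$, we obtain
$$\langle\phi_-|\phi_+\rangle=1+\eta\big[(u-1)Z-2|a|^2\big]+\eta^2(1-u)Z.$$
Substituting $u-1=-2i\xi/(1+i\xi)$ and $Z=1-|a|^2+2i\operatorname{Im}a$ gives the identity
$$(u-1)Z-2|a|^2=-2i\xi-\frac{2\,|a-i\xi|^2}{1+i\xi}.$$
The claim follows from Eq. (D2) and $\eta=1/N$. ∎

**Lemma 4.** *For $0\le s\le s_0$, one can estimate $\bar\xi=\operatorname{tr}[\varrho\tan(s\tilde H)]$ within $O(1/N)$, with failure probability at most $1/N$. This takes $N\,\mathrm{poly}(\ell)$ queries with durations in $[\tau,\mathrm{poly}(\ell)]$.*

*Proof.* Couple $m\le c_1N^2$ probes to a signal qubit in an equal superposition, where $c_1$ is a small constant. By Lemma 3, its coherence is multiplied by $e^{-2im\bar\xi/N}+O(c_1)$.

Perform each step of Algorithm 1 on all probes before starting the next. In step 2, allot $\lceil N\rceil$ queries to each label $j$. The $k$th of these serves the $k$th probe with flag $j$, or the reference if there is no such probe. The routing is coherent and takes $\mathrm{poly}(n,N)$ gates. Treat the two durations of step 4 in the same way, in a flag basis that contains $|g\rangle$.

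The resulting unitaries agree with the ideal ones whenever at most $N$ flags are active. In the ideal circuit, a flag is active with probability $\eta$ at step 2, and at most $1-(1-2\eta)^2\le4\eta$ at step 4. By Markov's inequality, more than $N$ flags are active with probability at most $4c_1$. The final state therefore changes by $O(\sqrt{c_1})$ in trace distance.

For small enough $c_1$, $O(\ell)$ repetitions give $e^{-2im\bar\xi/N}$ within $1/2$, except with probability $N^{-2}$. Do this for every power of two $m\le c_1N^2$. Each estimate fixes $2m\bar\xi/N$ modulo $2\pi$ to within $\pi/6$, and the estimate for $m/2$ resolves the ambiguity [18]. The largest $m$ gives $2\bar\xi/N$ within $O(N^{-2})$. ∎

## Appendix E: Total evolution time complexity

*Proof of Theorem 1.* We may increase $\tau$ to $1/\ell$ if it is smaller, since $G(1/\ell)\le2$. First arrange Eq. (C1). The states $\varrho_\pm=(I\pm P)/2^n$ are mixtures of product states, and
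$$\mu_P=\tfrac12\big(\operatorname{tr}[\varrho_+\tilde H]-\operatorname{tr}[\varrho_-\tilde H]\big).$$
It suffices to estimate $\operatorname{tr}[\varrho\tilde H]$ for these two states.

Suppose $\tau\ge\ell$. By Eq. (D1), $\operatorname{tr}[\varrho\tilde H]$ is within $N^{-3}$ of $\sum_jd_j\operatorname{tr}[\varrho\sin(j\Delta\tilde H)]$. Taking $\lceil N\rceil$ shots of each measurement from Appendix C gives error $\mathrm{poly}(\ell)/\sqrt N=\mathrm{poly}(\ell)e^G/N$ with probability at least $0.9$.

Suppose $\tau<\ell$. The Taylor coefficients of $\tan$ are at most $1$. Applying Lemma 1 to the Taylor polynomial of $t\mapsto\tan(s_0Et)$ gives, for $|E|\le2$,
$$\Big|E-\frac1{s_0}\sum_jd_j\tan(s_0j\Delta E)\Big|\le16K^2(2s_0)^K\le N^{-2}.$$
Apply Lemma 4 with each $s=s_0j\Delta$. The total error is $O(K^2/(s_0N))\le\mathrm{poly}(\ell)e^G/N$.

In both cases the total time is at most $N\max\{\tau,1\}\,\mathrm{poly}(\ell)$. The coefficients $d_j$ and the filter are computed from a linear program and a power series of size $\mathrm{poly}(\ell)$. Finally, run the construction with $N/\mathrm{poly}(\ell)$ in place of $N$. This meets the time budget and does not increase $G$. ∎

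## Appendix F: Proof for the trade-off

Lemmas 5 and 6 use only two properties of a protocol. Its durations are at least $\tau$, and on every branch
$$\sum_k\min\{1,t_k\}\le N.\tag{F1}$$
The second follows from the time budget, since $\min\{1,t\}\le t/\max\{\tau,1\}$ for $t\ge\tau$.

Consider diagonal Hamiltonians $H=\sum_xE_x\Pi_x$, with $\Pi_x=|x\rangle\langle x|$. Defer all measurements. The $k$th query becomes $\exp(-i\,\mathsf t_k\otimes H)$. Here $\mathsf t_k$ is diagonal in the measurement record and has spectrum in
$$\mathcal T=\{0\}\cup[\tau,\infty),$$
with the value $0$ on branches that have finished.

The final state $\psi=\psi(E)$ is defined for all complex $E=(E_x)$ and is a unit vector for real $E$. Call a function *admissible in $E_x$* if it is a finite sum of terms $e^{-iE_xt}$, $t\in\mathcal T$, with coefficients independent of $E_x$. Since $\mathcal T$ is closed under addition, $\psi$ is admissible in every variable.

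Let $\psi_k$ be the state just before query $k$, and define
$$w_x(E)=\sum_k\langle\psi_k,\min\{1,\mathsf t_k\}\Pi_x\psi_k\rangle.$$
By Eq. (F1), $\sum_xw_x(E)\le N$ for every real $E$.

### 1. Damping

For a set $S$ of indices, let $\psi^S$ denote $\psi$ with $E_x$ replaced by $-i$ for all $x\in S$. Write $\psi^x=\psi^{\{x\}}$.

The Cauchy density $\mathcal C(E)=1/(\pi(1+E^2))$ satisfies $\int\mathcal C(E)e^{-iEt}dE=e^{-t}$ for $t\ge0$. Hence $\psi^S$ is also the average of $\psi$ over independent Cauchy energies on $S$, as in Lloyd's model of disorder [20].

**Lemma 5.** *Let $E$ be real, with $|E_x|\le1$ for $x\in S$. Put $w_S=\sum_{x\in S}w_x(E)$. Then*
$$|1-\langle\psi,\psi^S\rangle|\le4w_S,\qquad1-\|\psi^S\|^2\le8w_S,\qquad\|\psi-\psi^S\|^2\le8w_S.$$

*Proof.* Let $\psi^S_k$ be the damped state before query $k$. Overlaps and norms change only during queries, so
$$\delta:=1-\langle\psi,\psi^S\rangle=\sum_k\sum_{x\in S}\big\langle\psi_k,(1-e^{(iE_x-1)\mathsf t_k})\Pi_x\psi_k^S\big\rangle,$$
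$$1-\|\psi^S\|^2=\sum_k\sum_{x\in S}\big\langle\psi^S_k,(1-e^{-2\mathsf t_k})\Pi_x\psi_k^S\big\rangle.$$
For $|E_x|\le1$ and $t\ge0$,
$$|1-e^{(iE_x-1)t}|^2\le2(1-e^{-t})^2\le2\min\{1,t\}(1-e^{-2t}).$$
The Cauchy–Schwarz inequality gives $|\delta|^2\le2w_S(1-\|\psi^S\|^2)$. Also $1-\|\psi^S\|^2\le2(1-\|\psi^S\|)\le2|\delta|$. Together these give the first two bounds. The third follows from $\|\psi-\psi^S\|^2\le2\operatorname{Re}\delta$. ∎

### 2. Hidden perturbations of the spectral density

**Lemma 6.** *Let $c_0=10^{-5}$. Let $q$ be a complex function supported on $[-1,1]$ and $\nu$ a real function on $\mathbb R$, with*
$$|q|\le\frac{c_0}{\sqrt N},\qquad|\nu|\le\frac{c_0}{N}\,\mathcal C,\qquad\int(q-i\nu)(E)\,e^{-iEt}dE=0\quad\text{for all }t\in\mathcal T.\tag{F2}$$
*Fix signs $\sigma_x$. Draw the $E_x$ independently from the densities $\frac12+\lambda\sigma_x\operatorname{Re}q$ on $[-1,1]$. Then the probabilities of any output event at $\lambda=0$ and $\lambda=1$ differ by at most $1/10$.*

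*Proof.* The condition at $t=0$ gives $\int\operatorname{Re}q=0$, so these are probability densities for $0\le\lambda\le1$.

*Step 1: adding a tail.* Put $\kappa=10^{-4}/N$ and
$$\rho_x=\rho_x^0+\kappa\,\mathcal C,\qquad\rho_x^0=(1-\kappa)\big(\tfrac12+\lambda\sigma_x\operatorname{Re}q\big)\mathbf 1_{[-1,1]}.$$
We can sample $E'$ from $\prod_x\rho_x$ as follows. Draw $E$ from the original law, put each $x$ in $S$ independently with probability $\kappa$, and redraw the energies in $S$ from $\mathcal C$. By Lemma 5,
$$\mathbb E\|\psi(E)-\psi(E')\|^2=2\operatorname{Re}\mathbb E\big[1-\langle\psi,\psi^S\rangle\big]\le8\kappa N.$$
Adding the tail thus changes any output probability by at most $\sqrt{8\kappa N}<0.03$. From now on, expectations refer to $\prod_x\rho_x$.

*Step 2: orthogonality.* Let $\Pi$ be the projector onto the output event, and let $p(\lambda)=\mathbb E\langle\psi,\Pi\psi\rangle$. Define the bounded random variables
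$$h_x=(1-\kappa)\,\sigma_x\,\frac{q-i\nu}{\rho_x}(E_x).$$
Then $\partial_\lambda\rho_x=\rho_x\operatorname{Re}h_x$. By Eq. (F2), the product of $h_x$ with any function admissible in $E_x$ averages to zero over $E_x$. In particular $\mathbb E[h_x\langle\psi^x,\Pi\psi\rangle]=0$, because $\psi^x$ does not depend on $E_x$. Therefore
$$p'(\lambda)=\operatorname{Re}\sum_x\mathbb E\big[h_x\langle\psi,\Pi\psi\rangle\big]=\operatorname{Re}\mathbb E\Big\langle\sum_xv_x,\Pi\psi\Big\rangle,\qquad v_x=\bar h_x(\psi-\psi^x).$$
For $x\ne y$, the normalization $\|\psi\|=1$ gives
$$\langle v_x,v_y\rangle=h_x\bar h_y-\bar h_y\big\langle\psi^x,h_x(\psi-\psi^y)\big\rangle-h_x\big\langle h_y\psi,\psi^y\big\rangle.$$
The first two terms average to zero over $E_x$, and the third averages to zero over $E_y$. Hence
$$|p'(\lambda)|^2\le\sum_x\mathbb E\big[|h_x|^2\,\|\psi-\psi^x\|^2\big].\tag{F3}$$

*Step 3: the diagonal terms.* We have $\rho_x^0\ge1/4$ on $[-1,1]$, and $\rho_x\ge\kappa\mathcal C$ everywhere. Thus
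$$|h_x|^2\rho_x\le\frac{2|q|^2+2\nu^2}{\rho_x}\le\frac{c_0^2}{N}\big(32\,\rho_x^0+2\cdot10^4\,\mathcal C\big).$$
Fix the other energies, and let $\bar w_x=\int\rho_xw_x\,dE_x$. Lemma 5 gives
$$\int\rho_x^0\,\|\psi-\psi^x\|^2dE_x\le8\bar w_x.$$
Since $\psi^x$ is the Cauchy average of $\psi$,
$$\int\mathcal C\,\|\psi-\psi^x\|^2dE_x=1-\|\psi^x\|^2.$$
By Lemma 5, this is at most $8w_x(E)$ for every $E_x\in[-1,1]$. Averaging that bound against $\rho_x^0/(1-\kappa)$ shows that it is at most $16\bar w_x$.

Since $\sum_x\mathbb E\,\bar w_x\le N$, Eq. (F3) gives $|p'|^2\le c_0^2(256+32\cdot10^4)<10^{-4}$. The total difference is at most $0.03+0.01+0.03<1/10$. ∎

### 3. The Coulomb perturbation

**Lemma 7.** *For $1/\ell\le\tau\le\ell$, there are $q$ and $\nu$ satisfying Eq. (F2) with*
$$\int E\operatorname{Re}q(E)\,dE\ge\frac{e^G}{N\,\mathrm{poly}(\ell)}.$$

*Proof.* Define
$$\chi(E)=(1-E^2)^2\Big(\frac{1+E}{1-E}\Big)^{-i\ell/2},\qquad f(s)=\int_{-1}^1\chi(E)e^{iEs}dE.$$
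Since $\chi(-E)=\overline{\chi(E)}$ on $(-1,1)$, the function $f$ is real for real $s$. The beta integral, together with $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, gives
$$f(0)=\tfrac4{15}|\Gamma(3+i\ell/2)|^2\ge e^{-\pi\ell/2}=N^{-1/2}.$$
Integrating the identity $((1-E^2)\chi)'=-(i\ell+6E)\chi$ against $e^{iEs}$ gives
$$sf''+6f'=(\ell-s)f.\tag{F4}$$

*Step 1: growth on $[0,\tau]$.* Equation (F4) can be written as $(s^6f')'=s^5(\ell-s)f$. So $f$ is positive and nondecreasing on $[0,\ell]$. Integrating once gives $0\le f'/f\le\ell/6$ there.

The function $U=s^3f$ solves the Coulomb equation $U''=VU$, where $V=\ell/s-1+6/s^2$ is decreasing. The quantity $U'^2-VU^2$ tends to $0$ as $s\to0$ and has derivative $-V'U^2\ge0$. Hence $U'/U\ge\sqrt{\ell/s-1}$ on $(0,\ell]$. Integrating from $1/\ell$ to $\tau$, and using $G(1/\ell)\le2$, we get
$$f(\tau)\ge e^{-2}\ell^{-6}N^{-1/2}e^G.\tag{F5}$$

Let $J=f'^2-ff''$. Equation (F4) and its derivative give $(s^7J)'=s^6(f^2+f'^2)$. Integrate from $0$ to $\tau$ and keep only the interval $[\tau-1/(2\ell),\tau]$. On it, $s\ge\tau/2$ and $f(s)\ge e^{-1/12}f(\tau)$. This gives
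$$J(\tau)\ge\frac{f(\tau)^2}{200\,\ell^2}.\tag{F6}$$

*Step 2: smallness for $s\le1/\ell$.* The function $\chi$ extends analytically to the lower half-plane and vanishes at $\pm1$. Move the contour to the circular arc from $-1$ to $1$ on which
$$\arg\frac{1+E}{1-E}=-\pi+\frac1\ell.$$
This arc lies in the lower half-plane and has radius $1/\sin(1/\ell)=O(\ell)$. On it, with $y=|\operatorname{Im}E|$,
$$|\chi(E)|=e^{1/2}N^{-1/2}|1-E^2|^2,\qquad|1-E^2|=\frac{2y}{\sin(1/\ell)},\qquad|e^{iEs}|=e^{sy}.$$
For $s\le1/\ell$ we have $y^2e^{sy}=O(\ell^2/(1+s^2))$ on the arc. Therefore
$$|f^{(j)}(s)|\le\frac{\mathrm{poly}(\ell)}{\sqrt N\,(1+s^2)}\qquad(s\le1/\ell,\ 0\le j\le3).\tag{F7}$$

*Step 3: the construction.* Put $b=f'(\tau)/f(\tau)$. Define $q_0(E)=(E+ib)\chi(E)e^{iE\tau}$ on $[-1,1]$, and $q_0=0$ elsewhere. Then $|q_0|\le1+\ell$, and
$$\int q_0\,e^{-iEt}dE=i\,r(t),\qquad r(t)=(bf-f')(\tau-t),\qquad\int E\,q_0\,dE=\frac{J(\tau)}{f(\tau)}.$$
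The function $r$ is real, and $r(0)=0$.

Choose a smooth cutoff $\zeta$ that equals $0$ for $t\le\tau-1/(2\ell)$ and $1$ for $t\ge\tau$, with its first two derivatives $O(\ell^2)$. Set
$$\nu_0(E)=\frac1{2\pi}\int(\zeta r)(|t|)\,e^{iEt}dt.$$
The function $(\zeta r)(|t|)$ is real, even and smooth, and it vanishes near $0$. So $\nu_0$ is real. Two integrations by parts and Eq. (F7) give $|\nu_0|\le\mathrm{poly}(\ell)N^{-1/2}\mathcal C$. By Fourier inversion, $\int\nu_0e^{-iEt}dE=r(t)$ for all $t\in\mathcal T$.

Dividing $(q_0,\nu_0)$ by a sufficiently large $\mathrm{poly}(\ell)\sqrt N$ gives a pair satisfying Eq. (F2). The bound on the first moment follows from Eqs. (F5) and (F6). ∎

### 4. Proof of Theorem 3

Conjugating the queries by a Clifford unitary reduces the problem to $P=Z_1$. Put
$$\tau'=\frac{\min\{\tau,\ell\}}{1+1/N}.$$
Since $s\,G'(s)=\sqrt{s(\ell-s)}\le\ell/2$, we have $G(\tau')\ge G(\tau)-1$.

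Suppose first that $\tau'<1/\ell$. Then $T=N$ and $G(\tau)\le3$, and we may assume $\epsilon\le1/3$. The output distributions for $H=0$ and $H=3\epsilon P$ differ by at most $3\epsilon T$ in total variation. The protocol distinguishes them with advantage $1/3$, so $\epsilon\ge1/(9N)$, as required.

Otherwise, take $q$ and $\nu$ from Lemma 7 with $\tau'$ in place of $\tau$, and put $\beta=\int E\operatorname{Re}q\,dE$. Draw $H$ as in Lemma 6, with $\sigma_x=(-1)^{x_1}$ and $\lambda\in\{0,1\}$. The quantities
$$\bar E=2^{-n}\sum_xE_x,\qquad\mu_P=2^{-n}\sum_x\sigma_xE_x$$
have means $0$ and $\lambda\beta$, and variances at most $2^{-n}\le N^{-3}$. Also $\beta\ge1/(N\,\mathrm{poly}(\ell))$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|\bar E|\le1/N\qquad\text{and}\qquad|\mu_P-\lambda\beta|\le\beta/10.$$

Run the protocol on $H'=(H-\bar E)/(1+1/N)$. On the event above, $H'$ is traceless with $\|H'\|\le1$, and its coefficient of $P$ is within $\beta/5$ of $\lambda\beta$. If $\epsilon\le\beta/4$, comparing the output with $\beta/2$ distinguishes $\lambda=0$ from $\lambda=1$ with advantage at least $1/3-o(1)$.

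A multiple of the identity does not affect the output. This run is therefore equivalent to a protocol that queries $H$ with durations at least $\tau'$ and satisfies Eq. (F1). By Lemma 6, its advantage is at most $1/10$. This contradiction shows that
$$\epsilon>\frac\beta4\ge\frac{e^{G}}{N\,\mathrm{poly}(\ell)}.\qquad\blacksquare$$

In this ensemble, every Pauli coefficient other than $\mu_{Z_1}$ has mean zero. By Hoeffding's inequality, all of them are $O(\sqrt{n\,2^{-n}})$ with high probability. The lower bound thus holds even when at most one interaction exceeds the target precision.
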